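# Strong Coordination of Deterministic Agents: Is Channel Noise Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong coordination of two agents over a noisy discrete memoryless channel when they share no randomness and the sender is deterministic. We derive an outer bound for every target. We also derive an inner bound for weakly correlated targets, in which the receiver responds to the sender with a small probability $\epsilon$ and otherwise acts independently. As $\epsilon\to0$, the bounds meet if the rows of the target have a common support, or if the rows of the channel have a common support or pairwise distinct supports. For a common-support target and a mostly idle receiver, two agents with no randomness at all need $H(X)/\log|\mathcal A|$ channel uses per action in this limit, where $|\mathcal A|$ is the number of distinct rows of the channel. The deterministic identification capacity thus replaces the Shannon capacity, and separation can lose an unbounded factor.

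## I. Introduction

Agents that must act jointly at random need a source of randomness. In strong coordination [1], [2], Node $X$ observes i.i.d. actions, and Node $Y$ must respond so that the two sequences are close in total variation to a prescribed i.i.d. pair.

For noiseless links, the tradeoffs between communication, common randomness and local randomness are known [2], [3]. Without common randomness, a deterministic sender must describe its action losslessly, however weak the desired correlation. This is the classical case of blind compression [4]. It contrasts with compression under a realism constraint, where encoder randomness does not help at rates below the source entropy [5]. For noisy links, bounds with freely randomizing nodes were given in [6]. Obead, Kliewer and Vellambi [7] accounted for the randomness at each node and used the channel noise to reduce the amount needed at Node $Y$. Their extended paper [8] determines the region for deterministic channels and for deterministic targets.

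In this work, we ask whether channel noise can also replace the randomness of Node $X$, which never observes that noise. We answer this for targets $Q_\epsilon(y|x)=(1-\epsilon)q(y)+\epsilon T(y|x)$ as $\epsilon\to0$, under the support conditions stated in the abstract. If the target rows have a common support, the limiting number of channel uses per action for two deterministic nodes is the least $\lambda$ for which some input distribution satisfies
$$H(X)\le\lambda H(A),\qquad H(q)\le\lambda H(B|A).$$
Here $A$ and $B$ are the channel input and output. Their mutual information plays no role. A channel with one output bit can therefore serve arbitrarily many bits of source entropy per use. For targets with linearly independent rows, the inner bound of [7] allows at most two, even when applied to blocks of any fixed length.

In our scheme, Node $X$ announces the types of the input symbols on the checks of a graph of large girth. Node $Y$ then draws several independent observations of one input from the outputs at other positions. Disjoint recovery sets on such graphs are familiar from batch codes [11], [12], and our manipulation of coins is in the spirit of Bernoulli factories [13]. The quantity $\log|\mathcal A|$ is the deterministic identification capacity [9], [10], although those codes only test one hypothesis and do not generate actions. Our converse uses reverse hypercontractivity [14], a tool applied to coding converses in [15].

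Sections II and III give the notation and the problem. Section IV presents the scheme, and Section V the outer bound and the matching cases. Section VI compares with earlier schemes. Section VII gives examples, including one in which the correlation does not vanish.

## II. Notation

All alphabets are finite and logarithms are binary. The *rows* of a channel $W$ are the pmfs $W(\cdot|a)$, and its *columns* are the functions $W(b|\cdot)$. We write $h_2$ for binary entropy and $\|\cdot\|_{TV}$ for total variation. A *$p$-coin* shows heads with probability $p$.

Besides standard facts on types and typicality [19], we use four published results.

- **(F1)** [16, Ch. 2] If $\liminf mH(P)/n>H(P')$, deterministic maps turn $P^{\otimes m}$ into $P'^{\otimes n}$ with vanishing total variation.
- **(F2)** [17] Suppose $\mathbb P[-\log P(\Xi_n|\Theta_n)\ge n(R+\tau)]\to1$ for some $\tau>0$. Then there are fixed maps from $\Xi_n$ to $\lceil nR\rceil$ bits whose output is uniform and independent of $\Theta_n$, up to vanishing total variation.
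- **(F3)** [18, App. C] A *$(D,k)$-graph* is a bipartite graph with $N$ *positions* of degree $D$ and with *checks* of degree $k$. For $k>D\ge3$ there is $c>0$ such that $(D,k)$-graphs of girth at least $c\log N$ exist for infinitely many $N$.
- **(F4)** [14, Cor. 1.11] Let $\mu=\bigotimes_j\mu_j$ and $\mathsf T=\bigotimes_j(\alpha I+(1-\alpha)\mathbb E_{\mu_j})$. If $p'<p<1$ and $0\le\alpha\le\frac{1-p}{1-p'}$, then $\|\mathsf Tu\|_{p'}\ge\|u\|_p$ under $\mu$ for all $u>0$. By a limit this extends to $u\ge0$.

## III. Problem Definition

Node $X$ observes $X^n\sim P_X^{\otimes n}$, where $P_X$ has full support and $|\mathcal X|\ge2$. The target is a channel $Q(y|x)$. The link is a discrete memoryless channel (DMC) $W(b|a)$ that is not deterministic and has capacity $\mathsf C>0$.

We merge equal rows, so that $W$ and $Q$ both have distinct rows. (If $Q$ has equal rows, all statements and proofs hold with $X$ replaced by its row.) Let
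$$S=\operatorname{supp}Q(\cdot|X),\qquad \Sigma=\sigma(A)=\operatorname{supp}W(\cdot|A).$$

A code consists of two functions,
$$A^m=f(X^n),\qquad Y^n=g(B^m,M),$$
where $M$ consists of $\lfloor n\rho\rfloor$ uniform bits local to Node $Y$. The pair $(\lambda,\rho)$ is *achievable* if, along an unbounded sequence of $n$, there are codes with $m\le\lambda n$ and
$$\|P_{X^nY^n}-(P_XQ)^{\otimes n}\|_{TV}\to0. \tag{1}$$
Let $\lambda^*(Q,\rho)$ be the infimum of achievable $\lambda$. In the notation of [7], this is the case $(R_o,\rho_1,\rho_2)=(0,0,\rho)$. For $\rho=0$ both nodes are deterministic.

For a fixed pmf $q$ and a fixed channel $T$ with distinct rows, we consider the targets
$$Q_\epsilon(y|x)=(1-\epsilon)q(y)+\epsilon T(y|x),\qquad 0<\epsilon<1. \tag{2}$$
The variable $S$ does not depend on $\epsilon$. If $q$ is a point mass, Node $Y$ is idle most of the time.

## IV. Coordination by Local Reading

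We will achieve, for small $\epsilon$, any rate above a $\lambda$ that satisfies
$$
\begin{aligned}
H(S)&\le\lambda\,[I(V;B)+H(\Sigma|V)], &&\text{(3a)}\\
H(X)&\le\lambda\,[I(V;B)+H(A|V)], &&\text{(3b)}\\
H(q)&\le\rho+\lambda H(B|A) &&\text{(3c)}
\end{aligned}
$$
for some Markov chain $V-A-B$. Node $Y$ decodes the layer $V$. It does not decode $A^m$, but reads a sparse random set of its blocks.

An event determined by a single output has a probability that is linear in $W(\cdot|a)$. The first two subsections remove this restriction. They apply to any channel with distinct rows. Node $Y$ may randomize freely until Section IV-D.

### A. Coins from checks

Fix inputs $a_1,\dots,a_N$. For $\phi:\mathcal A\to[0,1]$, put $\phi^\dagger=1/\phi$ if $\phi$ is everywhere positive, and $\phi^\dagger=\mathbb 1\{\phi=0\}$ otherwise.

**Lemma 1 (Inversion).** Let $L$ be a set of $k$ positions whose inputs have a known type, and let $j\in L$. From independent $\phi(a_l)$-coins, $l\in L\setminus\{j\}$, one can produce a $c_\phi\phi^\dagger(a_j)$-coin. The constant $c_\phi>0$ depends only on $\phi$ and $k$.

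*Proof.* The type determines the number $\nu$ of $l\in L$ with $\phi(a_l)>0$, and the product $\Pi$ of these positive values. Let $c_\phi$ be the $k$-th power of the least positive value of $\phi$, or $1$ if there is none. Then $c_\phi\le\Pi$.

If $\phi$ is everywhere positive, all $k-1$ coins show heads with probability $\Pi/\phi(a_j)$. Otherwise, consider the event that exactly $\nu$ coins show heads. It has probability $\Pi$ if $\phi(a_j)=0$, and is impossible if $\phi(a_j)>0$. In either case, accept the event with probability $c_\phi/\Pi$. ∎

Call the following functions of $a$ *elementary*:
$$w_b(a)=\tfrac12\big(W(b|a)+|\mathcal B|^{-1}\big),\qquad \chi_b(a)=\mathbb 1\{W(b|a)>0\},\qquad 1-\chi_b(a).$$
Call $\psi:\mathcal A\to[0,\infty)$ *admissible* if the condition $\psi(a)=0$ depends only on $\sigma(a)$.

**Lemma 2 (Positive representation).** Every admissible function is a polynomial with nonnegative coefficients in the elementary functions.

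*Proof.* First let $\psi$ be everywhere positive. The channel $(w_b(a))$ has distinct rows. Let $G_t$ be the transition matrix from $a$ to its maximum-likelihood estimate from $t$ independent outputs of this channel. Then $G_t\to I$, and each column of $G_t$ is a sum of monomials in the $w_b$. For large $t$ the vector $G_t^{-1}\psi$ is positive, so $\psi=G_t(G_t^{-1}\psi)$ has the required form.

A general admissible function is a positive function multiplied by a sum of indicators
$$\mathbb 1\{\sigma(a)=\sigma_0\}=\prod_{b\in\sigma_0}\chi_b(a)\prod_{b\notin\sigma_0}(1-\chi_b(a)).\qquad∎$$

### B. Independence constraint

Take a graph from (F3), and identify each check with its $k$ positions. For a set $\mathcal I$ of *queried* positions, let $\mathcal G_{\mathcal I}$ be the subgraph induced by the vertices within distance 4 of $\mathcal I$. A ball of radius 4 has at most $\beta=k^5$ vertices.

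**Lemma 3 (Sparse queries).** Suppose each position is queried independently with probability $\gamma$. There is $\gamma_0(D,k)>0$ such that, for $\gamma\le\gamma_0$, the graph $\mathcal G_{\mathcal I}$ is a forest with probability tending to 1.

*Proof.* A cycle contains a path on $t=\lceil c\log N\rceil$ vertices. There are at most $2Nk^t$ such paths. If a given path lies in $\mathcal G_{\mathcal I}$, then at least $t/\beta$ of the at most $t\beta$ positions within distance 4 of it are queried. This has probability at most $2^{t\beta}\gamma^{t/\beta}$.

A cycle therefore occurs with probability at most $2N(k2^\beta\gamma^{1/\beta})^t$. This is at most $2/N$ once $k2^\beta\gamma^{1/\beta}\le2^{-2/c}$. ∎

**Lemma 4 (Local reading).** Let $\mathscr F$ be a finite family of channels from $\mathcal A$ to $\mathcal Z$ with admissible columns. There is $D\ge3$, and for each $k>D$ a constant $\kappa>0$, with the following property.

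Suppose Node $Y$ knows the input type of every check of a $(D,k)$-graph, $\mathcal G_{\mathcal I}$ is a forest, and some $\Gamma_j\in\mathscr F$ is specified for each $j\in\mathcal I$. Using only outputs in $\mathcal G_{\mathcal I}$, Node $Y$ can produce independent variables $Z_j\in\mathcal Z\cup\{\bot\}$, $j\in\mathcal I$, with
$$\mathbb P[Z_j=z]=\kappa\,\Gamma_j(z|a_j),\qquad \mathbb P[Z_j=\bot]=1-\kappa. \tag{4}$$
Each query uses a bounded number of auxiliary draws from a finite list of pmfs. Neither the bound nor the list depends on $N$ or $\mathcal I$.

*Proof.* By Lemma 2, write $\Gamma(z|\cdot)=\sum_\xi\alpha_{\Gamma,z,\xi}\,\xi$ with nonnegative coefficients, where the $\xi$ are monomials in nonconstant elementary functions. Choose $D\ge3$ so that all these monomials have degree at most $D-2$.

Root each component of $\mathcal G_{\mathcal I}$ at a position. Each position that has child checks marks the first of them as its *spare*. A queried position $j$ has at least $D-2$ other child checks. Let $L$ be one of them. All $l\in L\setminus\{j\}$ are children of $L$. Each such $l$ has a spare, and all members of that spare lie in $\mathcal G_{\mathcal I}$.

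The output $B_l$ supplies a $\phi(a_l)$-coin for $\phi=W(b|\cdot)$ or $\phi=w_b$. We may run either of two tests at $L$.

- A *one-level test* applies Lemma 1 to $L$, reading the outputs at the children of $L$.
- A *two-level test* first applies Lemma 1 to the spare of each child $l$ of $L$, reading the outputs at the children of that spare. This gives a $c_\phi\phi^\dagger(a_l)$-coin for each $l$. The test then applies Lemma 1 to $L$ with these coins.

For $\phi=w_b$, the two-level test has a heads probability proportional to $w_b(a_j)$. For $\phi=W(b|\cdot)$ with $\chi_b$ nonconstant, the two tests have heads probabilities proportional to $1-\chi_b(a_j)$ and $\chi_b(a_j)$, respectively. The proportionality constants are positive and do not depend on the inputs.

Run at most one test at each check. Then no output is read twice. To see this, consider a position with parent check $L'$. If $L'$ is not a spare, only a one-level test at $L'$ can read its output. If $L'$ is a spare, only a two-level test at the grandparent of $L'$ can read it. Hence all tests are independent.

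Using one check per factor, each queried $j$ can therefore toss a $c_\xi\,\xi(a_j)$-coin for any one monomial $\xi$, with a fixed $c_\xi>0$. Choose $\kappa$ so that $\kappa\sum_{z,\xi}\alpha_{\Gamma,z,\xi}/c_\xi\le1$ for all $\Gamma\in\mathscr F$. Select the pair $(z,\xi)$ with probability $\kappa\alpha_{\Gamma_j,z,\xi}/c_\xi$, toss its coin, and output $z$ on heads. In all other cases output $\bot$. This gives (4). ∎

### C. Decodability constraint

Assume for now that (3) holds strictly, that $I(V;B)>0$, and that $\lambda$ and $P_{VA}$ are rational. Replacing $(T,\epsilon)$ by $((q+T)/2,2\epsilon)$ leaves (2) unchanged. We may thus assume $\operatorname{supp}T(\cdot|x)=\operatorname{supp}Q_\epsilon(\cdot|x)$.

Fix $\delta>0$. Choose $0<R<I(V;B)$ so that (3a) and (3b) remain strict with $R$ in place of $I(V;B)$. Take $r\ge1/\delta$ large, with $\ell=\lambda r$ an integer, such that $P_{VA}$ is a type of length $\ell$ and $X^r$ is typical with probability at least $1-\delta$.

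Split $n=rN$ actions into $N$ blocks, which serve as the positions of a graph from (F3). The *pattern* of a block $x^r$ or $a^\ell$ is its sequence of row supports. The code has the following parts.

- **Input words.** Given $v^\ell$ of type $P_V$, group the words $a^\ell$ of joint type $P_{VA}$ with $v^\ell$ by pattern. There are $N_2$ groups of a common size $N_3$, where
$$\tfrac1\ell\log N_2\to H(\Sigma|V),\qquad \tfrac1\ell\log(N_2N_3)\to H(A|V).$$
Write $a^\ell(v^\ell,i_2,i_3)$ for word $i_3$ of group $i_2$.

- **Source indices.** Put $N_1=\lfloor2^{\ell R}\rfloor$. Sort the typical $x^r$ by pattern, and cut each class into as few pieces of size at most $N_3$ as possible. The number of pieces is at most
$$2^{r(H(S)+\tau)}+2^{r(H(X)+\tau)}/N_3,$$
where $\tau$ can be made arbitrarily small. By (3a) and (3b), this is at most $N_1N_2$ for large $r$. Thus every typical $x^r$ receives its own triple $(i_1,i_2,i_3)$, and $(i_1,i_2)$ determines its pattern. Atypical blocks receive $(1,1,1)$.

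- **Codebook.** For each of the $N_1^N$ sequences of first indices, draw a codeword $(v_1^\ell,\dots,v_N^\ell)$ with independent blocks, uniform on the type class of $P_V$. Node $X$ selects the codeword of its first indices. In block $j$ it sends $a^\ell(v_j^\ell,i_{2,j},i_{3,j})$.

- **Header.** A separate channel code carries a flag for each atypical block, the contents of up to $2\delta N$ such blocks, and the type over $\mathcal A^\ell$ of every check. The number of header bits per action is at most
$$\frac1r+2\delta(\log|\mathcal X|+1)+\frac{D}{kr}\big\lceil|\mathcal A|^\ell\log(k+1)\big\rceil. \tag{5}$$

- **Pilots.** A fixed input whose row has positive entropy is sent $\lfloor\delta n\rfloor$ times.

**Lemma 5 (Decodability).** For large $r$, some codebook lets Node $Y$ recover the first indices, the check types, and the locations and contents of all atypical blocks, with probability tending to 1 as $N\to\infty$.

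*Proof.* By the law of large numbers, the header overflows with vanishing probability. It can be sent reliably at any rate below $\mathsf C$.

The selected codeword and the input have joint type $P_{VA}$. That codeword is therefore jointly typical with $B^{\ell N}$ with probability tending to 1. Any other codeword is independent of $B^{\ell N}$, and its pmf is at most $(\ell+1)^{N|\mathcal V|}P_V^{\otimes\ell N}$. By the union bound, typicality decoding succeeds on average over codebooks if
$$R<I(V;B)-|\mathcal V|\,\ell^{-1}\log(\ell+1).$$
This holds for large $r$. ∎

For each pair $(i_1,v^\ell)$, define a channel $\Gamma$ from $\mathcal A^\ell$ to $\mathcal Y^r$ as follows. If $a^\ell$ encodes a typical $x^r$ under this pair, set $\Gamma(\cdot|a^\ell)=T^{\otimes r}(\cdot|x^r)$. Any other word copies the row of an encoding word with the same pattern. If there is no such word, its row is $q^{\otimes r}$.

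Since $(i_1,i_2)$ determines the pattern of $x^r$, the support of $\Gamma(\cdot|a^\ell)$ depends only on the pattern of $a^\ell$. The columns of $\Gamma$ are thus admissible for $W^{\otimes\ell}$. Let $\mathscr F$ consist of these channels and, for use on atypical blocks, the channels whose rows all equal one fixed $T^{\otimes r}(\cdot|x^r)$.

Lemma 4, applied to $W^{\otimes\ell}$ and $\mathscr F$, fixes $D$. We then take $k$ so large that the last term of (5) is below $\delta$, and this fixes $\kappa$. The code uses $\lambda+O(\delta)$ channel uses per action, with an implied constant depending only on $\mathsf C$ and $|\mathcal X|$. No choice made so far depends on $\epsilon$.

### D. Randomness extraction

First consider an ideal decoder that knows the data of Lemma 5 and has free randomness. It draws a default sequence $Y_0^n\sim q^{\otimes n}$, and queries each block independently with probability
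$$\gamma=\big(1-(1-\epsilon)^r\big)/\kappa .$$
It applies Lemma 4, assigning to each block its channel in $\mathscr F$.

If $Z_j\ne\bot$, the decoder draws a set $E_j\subseteq\{1,\dots,r\}$ by including each element with probability $\epsilon$, conditioned on $E_j\ne\emptyset$. On $E_j$ it overwrites block $j$ of $Y_0^n$ with $Z_j$.

Under the law (4), the overwritten coordinates form an i.i.d. Bernoulli($\epsilon$) set independent of $X^n$. Their values are independent samples of $T(\cdot|X_i)$. The total variation in (1) is thus at most the probability that $\mathcal G_{\mathcal I}$ has a cycle. By Lemma 3, this vanishes for every sufficiently small fixed $\epsilon$.

**Lemma 6 (Derandomization).** For sufficiently small $\epsilon$, a function of the channel outputs and $M$ can replace the ideal decoder, with a vanishing change in total variation.

*Proof.* Collect the query flag of block $j$ and all its auxiliary draws in a variable $\Omega_j$, with $\Omega_j=0$ if $j$ is not queried. By drawing in advance from every pmf that might be needed, we can take the $\Omega_j$ i.i.d. and independent of everything else. Their alphabet does not depend on $N$ or $\epsilon$. Hence $H(\Omega_j)\le h_2(\gamma)+O(\gamma)$.

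Let $\Theta$ consist of $X^n$, $\Omega^N$ and the outputs of the blocks in $\mathcal G_{\mathcal I}$. The ideal action sequence is a function of $(\Theta,Y_0^n)$. Given $\Theta$, the outputs of the remaining blocks are independent, and each input block has type $P_A$. So $-\log P(B^{\ell N},M|\Theta)$ has conditional variance $O(n)$ and conditional mean at least
$$\lfloor n\rho\rfloor+\ell\,(N-\beta|\mathcal I|)\,H(B|A).$$
With probability tending to 1, we have $|\mathcal I|\le2\gamma N$. Since (3c) is strict, (F2) and (F1) then give, for small $\gamma$, a fixed function of $(B^{\ell N},M)$ that is asymptotically $q^{\otimes n}$-distributed and independent of $\Theta$. Substitute it for $Y_0^n$.

Next, for small $\gamma$, (F1) generates $\Omega^N$ from the pilot outputs. These are independent of $(X^n,B^{\ell N},M)$.

Finally, replace the data of Lemma 5 by their decoded values. This changes the actions only on an event of vanishing probability. ∎

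**Theorem 1.** If $\lambda$ satisfies (3) for some $V-A-B$, then
$$\limsup_{\epsilon\to0}\lambda^*(Q_\epsilon,\rho)\le\lambda .$$

*Proof.* Mix $P_{VA}$, with weight $\lambda/(\lambda+\delta)$, with the law in which $V=A$ is uniform, and include the mixing variable in $V$. Under the uniform law, both $I(A;B)$ and $H(B|A)$ are positive. Hence (3) holds strictly at $\lambda+\delta$, and $I(V;B)>0$. A small perturbation makes the parameters rational. The construction above then achieves $\lambda+O(\delta)$ for all small $\epsilon$. ∎

## V. Outer Bound and Optimality

Let $Q$ be any target. We strengthen the converse by giving both nodes an independent seed $J$ of $o(n)$ bits. For a sequence of codes satisfying (1), put
$$\pi_i(y)=\mathbb P[Y_i=y\,|\,X^n,J]=\mathbb P[Y_i=y\,|\,A^m,J].$$

**Lemma 7 (Input constraint).** We have $\frac1n\sum_i\mathbb E\|\pi_i-Q(\cdot|X_i)\|_{TV}\to0$ and $H(X^n|A^mJ)=o(n)$.

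*Proof.* By (1) and continuity of entropy,
$$\sum_iI(Y_i;X^nJ|X_i)\le\sum_iH(Y_i|X_i)-H(Y^n|X^n)+H(J)=o(n).$$
Pinsker's inequality and (1) give the first claim. The rows of $Q$ are distinct, so the row nearest to $\pi_i$ identifies $X_i$ with vanishing average error. Fano's inequality gives the second claim. ∎

Fix $\eta>0$ smaller than every positive entry of $W$. Let $U_\sigma$ be uniform on $\sigma$, and define the channel $W_\eta$ by
$$W(\cdot|a)=(1-\eta)W_\eta(\cdot|a)+\eta U_{\sigma(a)}.$$
We may generate $B_j$ by drawing $\tilde B_j\sim W_\eta(\cdot|A_j)$ and then, with probability $\eta$, replacing it by a sample of $U_{\Sigma_j}$.

**Lemma 8 (Support constraint).** We have $H(S^n|\tilde B^m\Sigma^mJ)=o(n)$.

*Proof.* Fix $i$ and $y$, and let $F=\mathbb P[Y_i=y\,|\,\tilde B^m,\Sigma^m,J]$. Condition on $(X^n,J)$. Put
$$\mu_j=W(\cdot|A_j),\qquad u(b^m)=\mathbb P[Y_i=y\,|\,B^m=b^m,J],\qquad s=\frac{\eta}{2|\mathcal B|}.$$
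Let $\mathsf P_j$ be the kernel from $\tilde B_j$ to $B_j$ on the set $\Sigma_j$, and define
$$\mathsf T_j=(1-2s)I+2s\,\mathbb E_{\mu_j},\qquad \mathsf R_j=\frac{\mathsf P_j-2s\,\mathbb E_{\mu_j}}{1-2s}.$$
Every entry of $\mathsf P_j$ is at least $2s$, so $\mathsf R_j$ is stochastic. Moreover, $\mathsf R_j\mathsf T_j=\mathsf P_j$, and $\mathsf R_j$ maps the law of $\tilde B_j$ to $\mu_j$. Writing $\mathsf R$ and $\mathsf T$ for the tensor products, we have $F=\mathsf R\mathsf Tu(\tilde B^m)$ and
$$\mathbb E[F^{-s}]\overset{(a)}\le\mathbb E_\mu[(\mathsf Tu)^{-s}]\overset{(b)}\le\frac1{\mathbb E_\mu[u^s]}\overset{(c)}\le\frac1{\pi_i(y)}.$$
Here (a) is Jensen's inequality, (b) is (F4) with $p=s$ and $p'=-s$, and (c) uses $0\le u\le1$. Since also $\mathbb EF=\pi_i(y)$, Markov's inequality gives, for every $\theta>0$,
$$\mathbb P[F\le\theta\,|\,X^n,J]\le\theta^s/\pi_i(y),\qquad \mathbb P[F>\theta\,|\,X^n,J]\le\pi_i(y)/\theta. \tag{6}$$

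Declare $y\in S_i$ exactly when $F>\theta$, and let $c_0$ be the least positive entry of $Q$. By Lemma 7 and (6), the probability of a false inclusion, averaged over $i$, tends to zero. The average probability of a false exclusion is at most $2\theta^s/c_0+o(1)$. Apply Fano's inequality, let $n\to\infty$, and then let $\theta\to0$. ∎

**Theorem 2.** If $(\lambda,\rho)$ is achievable for $Q$, even with a shared seed of $o(n)$ bits, then some $V-A-B$ with $|\mathcal V|\le|\mathcal A|+1$ satisfies
$$
\begin{aligned}
H(S)&\le\lambda I(V;B\Sigma), &&\text{(7a)}\\
H(X)&\le\lambda\,[I(V;B\Sigma)+H(A|V)], &&\text{(7b)}\\
H(Y|X)&\le\rho+\lambda H(B|A). &&\text{(7c)}
\end{aligned}
$$

*Proof.* As in the converse for degraded broadcast channels [19], put $V_j=(S^n,J,\tilde B^{j-1},\Sigma^{j-1})$. Then $V_j-A_j-(\tilde B_j,\Sigma_j)$. Up to terms $o(n)$,
$$
\begin{aligned}
nH(S)&\overset{(a)}\le I(S^n;\tilde B^m\Sigma^m|J)\le\sum_jI(V_j;\tilde B_j\Sigma_j),\\
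nH(X|S)&\overset{(b)}\le\sum_jH(A_j|A^{j-1}S^nJ)\overset{(c)}\le\sum_jH(A_j|V_j),\\
nH(Y|X)&\overset{(d)}\le H(B^mM|X^nJ)\le n\rho+\sum_jH(B_j|A_j).
\end{aligned}
$$
Step (a) uses Lemma 8, and (b) uses Lemma 7. Step (c) holds because $(\tilde B^{j-1},\Sigma^{j-1})$ is independent of $A_j$ given $(A^{j-1},S^n,J)$. Step (d) uses (1) and the fact that $Y^n$ is a function of $(B^m,M,J)$.

Add the first line to the second, and include a uniform time index in $V$. The support lemma reduces $|\mathcal V|$ to $|\mathcal A|+1$ while preserving $P_A$, $H(A|V)$ and $H(\tilde B\Sigma|V)$. By compactness we may let $n\to\infty$ and then $\eta\to0$, which gives (7). ∎

**Theorem 3.** Suppose that at least one of the following holds:

1. the rows of $Q_\epsilon$ have a common support;
2. the rows of $W$ have pairwise distinct supports;
3. the rows of $W$ have a common support.

Then $\lim_{\epsilon\to0}\lambda^*(Q_\epsilon,\rho)$ exists and equals the least $\lambda$ for which (3) can be satisfied. In cases 1 and 2, this is the least $\lambda$ for which some $P_A$ satisfies
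$$H(X)\le\lambda H(A),\qquad H(q)\le\rho+\lambda H(B|A). \tag{8}$$
In those two cases, if $\rho\ge H(q)$, the limit is $H(X)/\log|\mathcal A|$.

*Proof.* Let $\lambda=\liminf_{\epsilon\to0}\lambda^*(Q_\epsilon,\rho)$, which is finite by Theorem 1. By Theorem 2 and compactness, (7) holds at this $\lambda$ with $H(q)$ in place of $H(Y|X)$.

In case 3, $\Sigma$ is constant, so (7) coincides with (3). In general, $I(V;B\Sigma)+H(A|V)\le H(A)$, so each of (3) and (7) implies (8). In cases 1 and 2, (8) in turn implies (3) with constant $V$. Indeed, $H(S)=0$ in case 1, while $H(\Sigma)=H(A)$ and $H(S)\le H(X)$ in case 2.

Thus (3) can be satisfied at $\lambda$ in every case, and Theorem 1 completes the proof. ∎

*Remark.* Cases 2 and 3 together cover every binary-input channel. Outside the three cases we have only Theorems 1 and 2, and we do not know whether they meet. We also do not determine $\lambda^*(Q_\epsilon,\rho)$ at a general fixed $\epsilon$.

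## VI. Comparison with Separate and Joint Coding

In a separation scheme, Node $X$ reliably conveys a message. Node $Y$ generates its actions from that message and from randomness, local or extracted, that is independent of $X^n$. The joint scheme of [7, Thm. 1] uses an auxiliary variable $U$ with joint law $P_{AU}P_{X|AU}WP_{Y|BU}$.

**Theorem 4.** Suppose that Node $X$ is deterministic and there is no common randomness. For every $\rho$, the following hold.

1. A separation scheme requires $\lambda\ge H(X)/\mathsf C$.
2. Let $Q$ have linearly independent rows, and fix $r$ and $\ell$. If the closure of the inner bound of [7, Thm. 1] for $Q^{\otimes r}$ and $W^{\otimes\ell}$ contains a point with $R_o=\rho_1=0$, then
$$\frac\ell r\ge\frac{H(X)}{\mathsf C+\log\operatorname{rank}W}.$$
3. A code with zero total variation has $m/n\ge\log\operatorname{rank}Q/\log\operatorname{rank}W$.

*Proof.* For the first claim, apply the proof of Lemma 7 with the message in place of $A^m$. The message has entropy at least $nH(X)-o(n)$, and the channel coding converse applies.

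For the second claim, first take $r=\ell=1$. The constraints of [7, Thm. 1] imply
$$I(X;U)\le I(B;U),\qquad R_o+\rho_1\ge I(Y;AU|X).$$
By the support lemma and compactness, some law of the stated form has $I(X;U)\le\mathsf C$ and $I(Y;AU|X)=0$. Since also $X-(A,U)-Y$, we get
$$Q(\cdot|x)=\sum_bW(b|a)P_{Y|BU}(\cdot|b,u)\qquad\text{whenever }P(x,a,u)>0.$$
For fixed $u$, these vectors span a space of dimension at most $\operatorname{rank}W$. Hence $H(X|U)\le\log\operatorname{rank}W$, and $H(X)\le\mathsf C+\log\operatorname{rank}W$. The same argument applies to the tensor powers.

The third claim holds because the matrix $Q^{\otimes n}$ then factors through $W^{\otimes m}$. ∎

## VII. Examples

Throughout this section $\rho=0$, so both nodes are deterministic.

### A. A mostly idle receiver

Let $X$ be a uniform bit. Node $Y$ is idle with probability $1-\epsilon$. Otherwise it outputs $X$ passed through a binary symmetric channel BSC($p$). The table lists $\lim_{\epsilon\to0}\lambda^*$, as given by Theorem 3.

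| Channel | $0<p<\frac12$ | $p=0$ | Separation needs at least |
|---|---|---|---|
| BSC($p_o$), $0<p_o<\frac12$ | $1$ | $\frac1{1-h_2(p_o)}$ | $\frac1{1-h_2(p_o)}$ |
| Binary erasure, probability $0<e<1$ | $1$ | $1$ | $\frac1{1-e}$ |
| $B\sim\mathrm{Bernoulli}\big(\frac{A}{K+1}\big)$, $A\in\{1,\dots,K\}$ | $\frac1{\log K}$ | $\frac1{\mathsf C}$ | $\frac1{\mathsf C}$ |

The last channel has rank 2 and $\mathsf C\le1$. By Theorem 4, separation and exact coordination both need $\lambda\ge1$, and every fixed block extension of the joint inner bound needs $\lambda\ge\frac12$. For $p>0$, the optimum $1/\log K$ is smaller than all three by a factor that is unbounded in $K$.

### B. A coin with a finely specified bias

The same rate governs some targets whose correlation does not vanish. Let $X=(X^{(1)},\dots,X^{(d)})$ be uniform on $\{\pm1\}^d$, and let $Y\in\{\pm1\}$ satisfy
$$\mathbb E[Y|X]=\sum_{t=1}^d2^{-t-1}X^{(t)}.$$
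Then $1-h_2(3/8)\le I(X;Y)\le1$ for all $d$. We show that, for every channel of Section III,
$$\lim_{d\to\infty}\frac{\lambda^*}{d}=\frac1{\log|\mathcal A|}. \tag{9}$$
Separation, by contrast, needs $\lambda\ge d/\mathsf C$.

The $2^d$ rows of the target are distinct, so (7b) gives $\lambda^*\ge d/\log|\mathcal A|$.

For the upper bound, fix $\delta>0$. By Theorem 3, there is $\epsilon>0$ for which the target of Section VII-A with $p=\frac14$ is achievable at rate $1/\log|\mathcal A|+\delta$. Choose $t_0$ with $2^{-t_0}\le\epsilon/2$. Send the first $t_0$ digits reliably, and apply that code separately to each remaining digit.

Writing $0$ for idle, Node $Y$ obtains $Z^{(t)}\in\{0,\pm1\}$ with $\mathbb E[Z^{(t)}|X]=\epsilon X^{(t)}/2$. These are i.i.d. over actions, up to vanishing total variation. The quantity
$$\hat\mu=\sum_{t\le t_0}2^{-t-1}X^{(t)}+\frac1\epsilon\sum_{t>t_0}2^{-t}Z^{(t)}$$
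lies in $[-1,1]$ and satisfies $\mathbb E[\hat\mu|X]=\mathbb E[Y|X]$.

Node $Y$ outputs a random sign with mean $\hat\mu$. Any randomness rate above one bit per action suffices to simulate this binary-output DMC [20], and pilots supply it by (F1). Hence
$$\lambda^*\le d\,\big(1/\log|\mathcal A|+\delta\big)+O(1),$$
where the last term does not depend on $d$. This proves (9).
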